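\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sph}{S^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Extreme Geometric Quantiles versus Univariate Quantiles and Tukey Depth: Converse Theorems for Regular Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
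\maketitle

\begin{abstract}
\noindent Singha, Kratz and Vadlamani bounded extreme geometric quantiles from below by univariate quantiles and by Tukey depth regions. We ask when these notions are asymptotically proportional. Let $X$ be a random vector in $\real^d$, $d\ge2$, with no atoms and not concentrated on a line. Divide the upper quantile of $\ip Xu$ by the norm of the geometric quantile in direction $u$. We prove that this ratio converges for almost every $u$ to a finite limit, not almost everywhere zero, if and only if the projections of $X$ are regularly varying with a common normalisation and an index in $(0,2)$. For an index other than $1$, this is multivariate regular variation. No moment, density or growth rate is assumed. When the univariate quantile is replaced by the radius of the Tukey region, convergence in every direction to a positive differentiable limit forces the same conclusion. An example in the plane shows that differentiability cannot be weakened to Lipschitz continuity.
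\end{abstract}

\section{Introduction}

Geometric quantiles and halfspace depth are two standard ways of ordering multivariate observations from the centre outward. Geometric quantiles \cite{Cha} solve a convex minimisation problem and determine the distribution \cite{Kol}. The central regions of halfspace depth \cite{Tuk} are cut out by the quantiles of the one-dimensional projections \cite{KM}. Both have been proposed as tools for reading the tails of a distribution \cite{SKV23}.

Their extremal behaviour is understood when the tail is specified in advance. Extreme geometric quantiles go to infinity in the direction of their index vector \cite{GS17,PV}. Under a finite variance they grow like $(1-\alpha)^{-1/2}$, whatever the tail \cite{GS17}. For regularly varying densities their rate was found in \cite{GS15}, and the limit shape of Tukey regions under multivariate regular variation (MRV) was found in \cite{HE}.

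Singha, Kratz and Vadlamani \cite{SKV} linked the two notions without moment conditions. For continuous, fully supported laws, they showed that the geometric quantile region of order $\alpha$ contains a Tukey region whose level is asymptotic to a constant times $1-\alpha$. They deduced a lower bound by univariate quantiles, and noted that it gives the right rate for heavy MRV tails. Their motivating questions were whether geometric quantiles characterize tail behaviour, and how the two notions of quantile interact.

We show that the interaction itself characterizes the tail. If the ratio of the directional univariate quantile to the norm of the geometric quantile has a finite limit almost everywhere, not almost everywhere zero, then the projections of $X$ are regularly varying with an index in $(0,2)$, and conversely (Theorem~\ref{thm:Q}). The hypothesis mentions no index, normalising function or limit shape. For Tukey regions, a positive differentiable limit has the same consequence (Theorem~\ref{thm:D}). In both cases the limit identifies the index and the directional tail weights, up to a twofold ambiguity (Corollary~\ref{cor:two}). Differentiability matters: in the plane, a limit with only two corners is compatible with a tail index that oscillates forever (Theorem~\ref{thm:ex}).

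Statements of this kind are called Mercerian. The closest earlier one is the theorem of Drasin and Shea \cite{DS}, \cite[Chapter~5]{BGT}: under growth conditions, a function of one variable that is asymptotically proportional to its Mellin convolution with a nonnegative kernel is regularly varying. Here a continuum of directions is coupled, no growth condition is given, and for Tukey depth the relation is nonlinear. We use a maximum principle on the set of scaling limits. We borrow the use of P\'olya peaks from Drasin and Shea, and the maximisation of a dilation ratio from proofs of the Choquet--Deny theorem \cite{CD}.

{\it Notation.} We write $\sigma$ for the uniform law on $\sph$, $\Pi_u$ for the orthogonal projection onto $u^\perp$, and $U(x)=x/\|x\|$, with $U(0)=0$. For $u\in\sph$, $\omega_u$ is the probability measure proportional to $\ip uv_+\,\sigma(dv)$. Open balls are denoted by $B(z,\eps)$, and one-dimensional Hausdorff measure by $\mathcal H^1$.

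{\it Structure of the paper.} Section~\ref{sec:pre} gives the definitions and Section~\ref{sec:main} the main results. Section~\ref{sec:lim} introduces scaling limits and proves the direct statements. Section~\ref{sec:conv} proves the converses, and Section~\ref{sec:ex} contains the counterexample. Appendix~\ref{app} proves a regularity lemma needed for Tukey regions.

\section{Preliminaries}\label{sec:pre}

Throughout, $d\ge2$, and $X$ is a random vector in $\real^d$ whose law has no atoms and is not concentrated on a line.

\begin{definition}[Geometric quantile \cite{Cha}]
For $0\le\alpha<1$ and $u\in\sph$,
\[
q_X(\alpha u)=\argmin_{q\in\real^d}\big\{\E[\|X-q\|-\|X\|]-\alpha\ip uq\big\}.
\]
\end{definition}

Let $R(x)=\E\,U(x-X)$. The minimiser is unique, and by \cite{GS17,PV},
\begin{equation}\label{eq:basic}
R(q_X(\alpha u))=\alpha u,\qquad \|q_X(\alpha u)\|\to\infty,\qquad U(q_X(\alpha u))\to u\quad(\alpha\to1).
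\end{equation}

\begin{definition}[Halfspace depth \cite{Tuk}]
The depth of $x$ is $HD(x)=\inf_{v\in\sph}\pr(\ip{X-x}v\ge0)$. The Tukey region of level $p$ is the convex set $\{HD\ge p\}$.
\end{definition}

With $\sup\emptyset=0$, put
\[
Q_u(p)=\sup\{t\ge0:\pr(\ip Xu\ge t)\ge p\},\qquad
\rho_u(p)=\sup\{t\ge0:HD(tu)\ge p\}.
\]
Thus $Q_u(p)$ is the positive part of the upper $p$-quantile of $\ip Xu$, and $\rho_u(p)\le Q_u(p)$ is the radius of the Tukey region in direction $u$. If $Q_v(p)>0$ for all $v$, that region is the intersection of the halfspaces $\{\ip xv\le Q_v(p)\}$, so
\begin{equation}\label{eq:rhoQ}
\rho_u(p)=\inf_{v:\,\ip uv>0}Q_v(p)/\ip uv .
\end{equation}

\begin{definition}[Regularly varying projections]
For $\beta>0$, we write $X\in\mathrm{RVP}(\beta)$ if there are a function $V$, regularly varying with index $-\beta$, and a function $h:\sph\to[0,\infty)$, not identically zero, such that
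\[
\lim_{t\to\infty}\pr(\ip Xv\ge t)/V(t)=h(v)\qquad\text{for all }v\in\sph .
\]
\end{definition}

MRV with index $\beta$ and spectral measure $S$ implies $\mathrm{RVP}(\beta)$, with $h(v)$ proportional to $\int\ip\theta v_+^\beta\,S(d\theta)$. If $\beta$ is not an integer, $\mathrm{RVP}(\beta)$ implies MRV with index $\beta$ (\cite[Theorem~1.1]{BDM}; see also \cite{BL}).

\section{Converse theorems for the geometric quantile norm}\label{sec:main}

Fix a constant $c\ge1$. The simplest choice is $c=1$, and the level used in \cite{SKV} is asymptotic to $c(1-\alpha)$ with a larger $c$. Given $h$ and $\beta\in(0,2)$, set
\[
\tau(u)=2\int h(v)\ip uv^{-\beta}\,\omega_u(dv).
\]

\begin{theorem}[Univariate quantiles]\label{thm:Q}
Let $X$ have no atoms and not be concentrated on a line. The following are equivalent.
\begin{enumerate}
\item[(i)] For $\sigma$-almost every $u$, the finite limit
\[
\lambda(u)=\lim_{\alpha\to1}\frac{Q_u(c(1-\alpha))}{\|q_X(\alpha u)\|}
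\]
exists, and $\lambda$ is not almost everywhere zero.
\item[(ii)] $X\in\mathrm{RVP}(\beta)$ for some $\beta\in(0,2)$.
\end{enumerate}
In that case $h$ is continuous and $\lambda^\beta=h/(c\tau)$ almost everywhere. If $h$ is everywhere positive, the limit exists and has this value for every $u$.
\end{theorem}

The function $h$ may vanish in some directions, so the theorem covers nonnegative vectors and margins with different tails.

\begin{theorem}[Tukey depth]\label{thm:D}
Let $X$ have no atoms and not be concentrated on a line.
\begin{enumerate}
\item[(i)] Suppose that for every $u\in\sph$ the limit
\begin{equation}\label{eq:limD}
\lambda(u)=\lim_{\alpha\to1}\frac{\rho_u(c(1-\alpha))}{\|q_X(\alpha u)\|}
\end{equation}
exists in $(0,\infty)$, and that $\lambda$ is differentiable on $\sph$. Then $X\in\mathrm{RVP}(\beta)$ for some $\beta\in(0,2)$, with $h>0$ everywhere.
\item[(ii)] Suppose that $X\in\mathrm{RVP}(\beta)$ with $\beta\in(0,2)$ and $h>0$ everywhere. Then \eqref{eq:limD} holds for every $u$, with
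\begin{equation}\label{eq:lamD}
\lambda(u)^\beta=\frac1{c\,\tau(u)}\ \min_{v:\,\ip uv>0}h(v)\ip uv^{-\beta}.
\end{equation}
This limit is differentiable if $\beta>1$ and the support of the spectral measure is symmetric about the origin, for instance the whole sphere.
\end{enumerate}
\end{theorem}

The passage from regular variation to convergence is, under stronger assumptions, essentially contained in \cite{GS15,HE}. The converses are the new part.

\begin{cor}\label{cor:two}
Fix $c$ and $\lambda$. Among the laws that satisfy Theorem~\ref{thm:Q}(i) with limit $\lambda$, at most two indices $\beta$ occur, and each index determines $h$ up to a constant factor. The same holds for the laws that satisfy the hypothesis of Theorem~\ref{thm:D}(i) with limit $\lambda$.
\end{cor}

\begin{rem}[On the two indices]
For a spherical regularly varying law in $\real^3$, both limits equal $((2-\beta)/(4c))^{1/\beta}$. This tends to $0$ at both ends of $(0,2)$, so two indices can share a limit.
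\end{rem}

\begin{rem}[On the index $1$]
For $\beta\ne1$, the conclusion of both converses is MRV. For $\beta=1$ it cannot be strengthened to MRV, because of the phenomenon described in \cite{HL}. In polar coordinates, consider the law proportional to $r^{-2}(2+\sin(\log\log r)\cos3\theta)\,dr\,d\theta$ on $r\ge e$. Since $\cos3\theta$ is orthogonal to every translate of $(\cos\theta)_+$, this law is in $\mathrm{RVP}(1)$ with $h$ constant. Both ratios therefore converge to a constant, although the law is not MRV.
\end{rem}

\section{Scaling limits of the tail}\label{sec:lim}

For $x\ne0$ and $u=U(x)$, define
\[
k(x,y)=1-\ip{U(x-y)}u,\qquad T_X(x)=\E\,k(x,X)=1-\ip{R(x)}u .
\]
For $y\neq x$ we have $k(x,y)=\frac12\|U(x-y)-u\|^2$, and in all cases
\begin{equation}\label{eq:k1}
0\le k(x,y)\le2\min(1,\|y\|^2/\|x\|^2).
\end{equation}
For $y\ne0$, the function $t\mapsto k(tu,y)$ is nonincreasing on $(0,\infty)$, with limits $1+\ip{U(y)}u$ and $0$. For $y\notin\real u$,
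\begin{equation}\label{eq:k2}
\partial_t\,k(tu,y)=-\|\Pi_uy\|^2/\|tu-y\|^3 .
\end{equation}
For a unit vector $e$, rotation invariance gives $\int\mathrm{sgn}\ip ev\,v\,\sigma(dv)=e\int|v_1|\,\sigma(dv)$. Hence $\ip eu=\int\mathrm{sgn}\ip ev\,\omega_u(dv)$. Taking $e=U(x-y)$, we obtain a form of the classical Crofton formula:
\begin{equation}\label{eq:k3}
k(x,y)=2\,\omega_u\{v:\ip yv\ge\ip xv\}\qquad(y\ne x).
\end{equation}

\begin{lemma}\label{lem:depth}
Let $\|x_n\|\to\infty$ and $U(x_n)\to u$. Then $\liminf\|x_n\|^2(1-\|R(x_n)\|)>0$. If moreover $\E\|\Pi_uX\|^2=\infty$, then $1-\|R(x_n)\|\sim T_X(x_n)$.
\end{lemma}

\begin{proof}
Let $\xi_n=U(x_n-X)-U(x_n)$, and let $\xi_n'$ be defined from an independent copy $X'$. As in \cite[Proposition~3.6]{SKV},
\[
1-\|R(x_n)\|^2=\tfrac12\E\|\xi_n-\xi_n'\|^2=\E\|\xi_n\|^2-\|\E\xi_n\|^2 .
\]
Also $\E\|\xi_n\|^2=2T_X(x_n)$, $\|R(x_n)\|\to1$ and $\|x_n\|\xi_n\to-\Pi_uX$. Fatou's lemma gives the first claim, since $\E\|\Pi_u(X-X')\|^2>0$. Under the additional hypothesis, it also gives $\|x_n\|^2\E\|\xi_n\|^2\to\infty$. For every $L>0$,
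\[
\|\E\xi_n\|\le 2L/\|x_n\|+\big(\pr(\|X\|>L)\,\E\|\xi_n\|^2\big)^{1/2}.
\]
Thus $\|\E\xi_n\|^2=o(\E\|\xi_n\|^2)$, which proves the second claim.
\end{proof}

Let $W(r)=\E\min(1,\|X\|^2/r^2)$. This function is positive, continuous and tends to $0$. Put
\[
\nu_r=\pr(X/r\in\cdot)/W(r),\qquad N_r(dy)=\min(1,\|y\|^2)\,\nu_r(dy).
\]
In polar coordinates, $N_r$ is a probability measure on the compact space $[0,\infty]\times\sph$. A \emph{tail limit} is a weak limit $N$ of $N_{r_n}$ with $r_n\to\infty$. We write $N_0$ and $N_\infty$ for its parts at radius $0$ and $\infty$, and $\min(1,\|y\|^2)\,\nu(dy)$ for its part on $\real^d\setminus\{0\}$. For $t>0$ and $u,v\in\sph$, define
\begin{align*}
H(v,t)&=\nu\{y:\ip yv\ge t\},\\
T(tu)&=\int k(tu,y)\,\nu(dy)+\frac1{2t^2}\int\|\Pi_u\theta\|^2N_0(d\theta)+\int(1+\ip\theta u)\,N_\infty(d\theta).
\end{align*}
The function $k(x,y)/\min(1,\|y\|^2)$ extends to radii $0$ and $\infty$, with the boundary values that appear here. The extension is bounded locally uniformly in $x\neq0$, and jointly continuous off $\{x=y\}$. Consequently, if $x\ne0$ is not an atom of $\nu$, then $T$ is continuous at $x$ and
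\begin{equation}\label{eq:convT}
T_X(r_nx_n)/W(r_n)\to T(x)\qquad\text{whenever }x_n\to x .
\end{equation}
By the portmanteau theorem, if $(v_n,t_n)\to(v,t)$ with $t>0$, then all limit points of $\nu_{r_n}\{\ip y{v_n}\ge t_n\}$ lie in
\begin{equation}\label{eq:convH}
\big[\,H(v,t+),\ H(v,t)+N_\infty\{\ip\theta v\ge0\}\,\big].
\end{equation}
If $N_0=N_\infty=0$ and $\nu$ has no atoms, then $T$ vanishes at infinity by \eqref{eq:k1}, and \eqref{eq:k3} gives
\begin{equation}\label{eq:radon}
T(x)=2\int H(v,\ip xv)\,\omega_{U(x)}(dv).
\end{equation}

\begin{lemma}\label{lem:quant}
Let $N_{r_n}\to N$ and $\E\|\Pi_uX\|^2=\infty$. Let $a,s>0$, with $su$ not an atom of $\nu$, and put $q_n=q_X((1-aW(r_n))u)$. If $T(su)<a$, then $\|q_n\|<sr_n$ for large $n$. If $T(su)>a$, then $\|q_n\|>sr_n$ for large $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic} and Lemma~\ref{lem:depth}, $T_X(q_n)/W(r_n)\to a$. By \eqref{eq:convT}, $T_X(sr_nU(q_n))/W(r_n)\to T(su)$. The claims follow because $T_X$ is nonincreasing along rays.
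\end{proof}

\begin{lemma}\label{lem:abel}
Let $N_{r_n}\to N$, with $N_0=N_\infty=0$ and $H(v,t)=h(v)t^{-\beta}$, $0<\beta<2$. Put $p_n=W(r_n)$. Then $h$ is continuous, $\tau$ has at most one zero, and
\[
Q_v(cp_n)/r_n\to(h(v)/c)^{1/\beta}\ \text{ uniformly in }v,\qquad
\|q_X((1-p_n)u)\|/r_n\to\tau(u)^{1/\beta},
\]
the latter for every $u$ with $\E\|\Pi_uX\|^2=\infty$.
\end{lemma}

\begin{proof}
Since $H$ is continuous in $t$, $\nu$ charges no hyperplane that misses the origin. So $\nu$ has no atoms, $h$ is continuous, and $T(tu)=\tau(u)t^{-\beta}$ by \eqref{eq:radon}. If $\tau(u)=0$, then $\nu$ is carried by the ray through $-u$, which is possible for at most one $u$. The two limits follow from \eqref{eq:convH}, applied to sequences $v_n\to v$, and from Lemma~\ref{lem:quant}.
\end{proof}

\begin{proof}[Proof of (ii)$\Rightarrow$(i) in Theorem~\ref{thm:Q}, and of Theorem~\ref{thm:D}(ii)]
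The coordinate directions give $\pr(\|X\|>r)=O(V(r))$, and a direction with $h>0$ gives $V(r)=O(W(r))$. By Karamata's theorem, $\E[\|X\|^2;\|X\|\le r]=O(r^2V(r))$. Hence $W\asymp V$, and
\[
\limsup_{r\to\infty}N_r\{\|y\|\notin[\eps,1/\eps]\}=O(\eps^{2-\beta}+\eps^\beta).
\]
Given $\alpha_n\to1$, write $1-\alpha_n=W(r_n)$. Along a subsequence, $N_{r_n}\to N$ and $V(r_n)/W(r_n)\to a\in(0,\infty)$. Then $N_0=N_\infty=0$, and $H(v,t)=ah(v)t^{-\beta}$ by \eqref{eq:convH}. Lemma~\ref{lem:abel} and \eqref{eq:rhoQ} give the stated limits, which do not depend on $a$. Since $\E\|X\|^2=\infty$, at most two directions have $\E\|\Pi_uX\|^2<\infty$. If $h>0$, there is no such direction, and $\tau>0$.

Now let $\beta>1$ and $h>0$. We may take $h(v)=\int\ip\theta v_+^\beta S(d\theta)$, which is $C^1$. So is $\tau$, being the spherical convolution of $h$ with an integrable kernel. The function $h^{1/\beta}$ is the support function of a convex body, and the minimum in \eqref{eq:lamD} is the $\beta$-th power of its radial function. If the body has unit normals $v_1,v_2$ at one boundary point, then $h^{1/\beta}(v_1+v_2)=h^{1/\beta}(v_1)+h^{1/\beta}(v_2)$. Equality in Minkowski's inequality gives $\ip\theta{v_1}_+=b\ip\theta{v_2}_+$ on the support of $S$, with $b>0$. That support spans $\real^d$, so if it is symmetric then $v_1=v_2$. The radial function is then differentiable.
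\end{proof}

\section{A maximum principle and the converse statements}\label{sec:conv}

We treat two cases together. In \emph{case Q} we assume Theorem~\ref{thm:Q}(i), and in \emph{case D} we assume the hypothesis of Theorem~\ref{thm:D}(i). Let $S_\lambda$ be the support of the restriction of $\sigma$ to $\{\lambda>0\}$, and put
\[
\Gamma=\{tu:t>0,\ u\in S_\lambda\},\qquad \Lambda x=x/\lambda(U(x))\quad\text{when }\lambda(U(x))>0.
\]
In case D, $\Gamma=\real^d\setminus\{0\}$, and $\Lambda$ is a differentiable bijection of $\Gamma$ with differentiable inverse. The first step is to turn the hypothesis into an exact equation for every tail limit.

\begin{proposition}\label{prop:eq}
For every tail limit, the following hold.
\begin{enumerate}
\item[(a)] $N_0=N_\infty=0$, $T$ and $H$ are continuous, \eqref{eq:radon} holds, and $T>0$ on $\Gamma$.
\item[(b)] The open set $A=\{v\in\sph:\nu\{\ip yv>0\}>0\}$ equals $\{\lambda>0\}$ up to a null set, so its closure is $S_\lambda$. In case D, $A=\sph$. For $v\in A$, $H(v,0+)=\infty$.
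\item[(c)] On $A$, $\lambda$ agrees almost everywhere with a positive continuous function. With this version, for $v\in A$ and $t>0$,
\begin{equation}\label{eq:fix}
H(v,t)=\begin{cases}c\,T(\Lambda(tv))&\text{in case Q},\\[.5ex]
c\max\{T(\Lambda x):\ip xv=t\}&\text{in case D}.\end{cases}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
{\it Step 1: passing to the limit.} Call $u$ \emph{good} if the limit $\lambda(u)$ exists and $\E\|\Pi_uX\|^2=\infty$. If $\lambda(v)>0$, Lemma~\ref{lem:depth} gives $\liminf_{p\to0}p\,Q_v(p)^2>0$, and so $\E\ip Xv^2=\infty$. Hence almost every direction is good in case Q, and every direction is good in case D.

Let $J_u(s)$ be $\pr(\ip Xu\ge s)$ in case Q and $HD(su)$ in case D. Let $j_u$ be $Q_u$ or $\rho_u$ accordingly. Suppose that $u$ is good and that $tu$ is not an atom of $\nu$. We claim that
\begin{equation}\label{eq:transfer}
\begin{aligned}
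\lim J_u(r_n\lambda(u)t)/W(r_n)&=cT(tu)&&\text{if }\lambda(u)>0,\\
\limsup J_u(r_ns)/W(r_n)&\le cT(tu)\ \text{ for all }s>0&&\text{if }\lambda(u)=0.
\end{aligned}
\end{equation}
Put $s=\lambda(u)t$ in the first case. Given $a>T(tu)$, choose $t'<t$ such that $t'u$ is not an atom and $T(t'u)<a$. Lemma~\ref{lem:quant} gives $j_u(caW(r_n))\le(\lambda(u)+o(1))t'r_n<sr_n$, and so $J_u(sr_n)<caW(r_n)$. If $\lambda(u)>0$ and $0<a<T(tu)$, the same argument with $t'>t$ gives $j_u(caW(r_n))>sr_n$, and so $J_u(sr_n)\ge caW(r_n)$. In case D this last step uses that Tukey regions of small level are convex and contain $0$, which holds because $\rho_{\pm u}(p)\to\infty$. This proves \eqref{eq:transfer}.

In both cases $J_v(s)\le\pr(\ip Xv\ge s)$. So for good $v$ with $\lambda(v)>0$, and all but countably many $t$,
\begin{equation}\label{eq:ineq}
cT(tv)\le H(v,\lambda(v)t)+N_\infty\{\ip\theta v\ge0\}.
\end{equation}

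{\it Step 2: consequences of \eqref{eq:ineq}.} Letting $t\to\infty$ gives $\int(1+\ip\theta v)\,dN_\infty\le N_\infty\{\ip\theta v\ge0\}$. Thus $N_\infty$ is carried by $v^\perp\cup\{-v\}$. That set is $N_\infty$-null for almost every $v$, so $N_\infty=0$. Next, $t^2H(v,t)\to0$ as $t\to0$, by dominated convergence. So \eqref{eq:ineq} gives $\int\|\Pi_v\theta\|^2dN_0=0$ for two nonparallel directions $v$, and $N_0=0$. In particular $\nu\ne0$.

Suppose $T(tu)=0$ with $u\in S_\lambda$. Then $\nu$ is carried by $\{su:s<t\}$. Choose a good $v\ne u$ with $\lambda(v)>0$ and $\ip uv>0$. Then $H(v,\cdot)$ vanishes eventually, while $T>0$ on the ray through $v$. This contradicts \eqref{eq:ineq}, so $T>0$ on $\Gamma$.

It follows from \eqref{eq:ineq} that every good $v\in S_\lambda$ with $\lambda(v)>0$ lies in $A$. If $v$ is good and $\lambda(v)=0$, then \eqref{eq:convH} and \eqref{eq:transfer} with $t\to\infty$ give $v\notin A$. This proves the claims on the set $A$.

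Finally, let $v\in A$ satisfy \eqref{eq:ineq}. Letting $t\to0$,
\[
\lim_{t\to0}T(tv)=\int(1+\ip{U(y)}v)\,\nu(dy)\le\nu\{\ip yv>0\}=H(v,0+).
\]
If the integral were finite, it would be strictly larger than the right side. So both sides are infinite. This applies to all $v$ in case D, and to all $v\in A$ in case Q once \eqref{eq:fix} is proved.

{\it Step 3: case Q.} For good $v\in A$, \eqref{eq:convH} and \eqref{eq:transfer} give \eqref{eq:fix} for all but countably many $t$. Suppose that $y$ is an atom of $\nu$. Choose a good $v$ with $\ip yv>0$ whose ray contains no atom. The left side of \eqref{eq:fix} then jumps at $t=\ip yv$, while the right side is continuous. So $\nu$ has no atoms, $T$ is continuous, and \eqref{eq:fix} holds for all good $v\in A$ and all $t$.

Let good directions $v_m$ tend to $v\in A$, with $\lambda(v_m)\to l\in[0,\infty]$. At continuity points of $H(v,\cdot)$ we have $H(v,t)=\lim cT(tv_m/\lambda(v_m))$. If $l=0$, this gives $H(v,\cdot)=0$. If $l=\infty$, it gives $H(v,\cdot)\ge cT(v)>0$. Both are impossible, so $H(v,t)=cT(tv/l)$ for all $t$. This identity determines $l$, because $t\mapsto T(tv)$ is positive and tends to $0$. Hence $\lambda$ extends continuously from the good directions of $A$ to all of $A$, and \eqref{eq:fix} holds there. As $H(v,\cdot)$ is continuous for every $v$, $\nu$ charges no hyperplane that misses $0$, and $H$ is jointly continuous.

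{\it Step 4: case D, absence of atoms.} Put $D=c\,T\circ\Lambda$. By \eqref{eq:transfer}, $HD(r_nx)/W(r_n)\to D(x)$ off a countable set. So $D$ is quasi-concave off that set. Suppose that $z=\Lambda x$ is an atom of mass $m$, and let $u=U(z)$. For some constant $T_0$,
\[
T(z')=T_0-m\ip{U(z'-z)}u+o(1)\qquad(z'\to z,\ z'\ne z).
\]
Take a unit vector $e\perp u$, and vectors $a,b$ with $\Lambda'(x)a=u$ and $\Lambda'(x)b=e$. As $\eps\downarrow0$, we have $D(x+\eps(a\pm b))\to c(T_0-m/\sqrt2)$, whereas $D(x+\eps a)\to c(T_0-m)$. This contradicts quasi-concavity.

Thus $D$ is continuous. Since $A=\sph$, $\nu$ is not carried by a line through $0$. By \eqref{eq:k2} and Step~2, $D$ decreases strictly from $\infty$ to $0$ along each ray. For $x\ne0$, the set $K_x=\{D\ge D(x)\}\cup\{0\}$ is therefore a convex body, with $0$ in its interior and $x$ on its boundary. Call $x$ a \emph{corner} if $K_x$ has more than one outer unit normal at $x$.

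{\it Step 5: case D, corners are rare.} Fix $v$. We show that for almost every $t>0$, the hyperplane $\{\ip xv=t\}$ contains no corner.

Let $x$ be a corner with normals $v_1\ne v_2$, and let $z=\Lambda x$. Choose $b$ such that $\ip b{v_1}>0>\ip b{v_2}$ and $w=\Lambda'(x)b\in\mathbb Q^d$. Then $\Lambda^{-1}(z\pm\eps w)=x\pm\eps b+o(\eps)$. For a small $\eta>0$ and all small $\eps$, these two points stay outside $K_x$ after multiplication by $1-\eta\eps$. Hence $T((1-\eta\eps)(z\pm\eps w))<T(z)$. By \eqref{eq:k2}, near $z$ the function $T$ decreases along rays at a rate at least
\[
\min_{u\in\sph}\int\|\Pi_uy\|^2\,(2\|z\|+\|y\|)^{-3}\,\nu(dy)>0 .
\]
Therefore
\begin{equation}\label{eq:kink}
\limsup_{\eps\downarrow0}\ \frac{T(z+\eps w)+T(z-\eps w)-2T(z)}\eps<0\quad\text{for some }w\in\mathbb Q^d .
\end{equation}
Let $\mathcal E$ be the set of $z\ne0$ that satisfy \eqref{eq:kink} and $\nu(B(z,\eps))=O(\eps)$. By Lemma~\ref{lem:kink} in the appendix, $\mathcal H^1(\mathcal E)=0$.

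The function $f(z)=\ip{\Lambda^{-1}z}v$ is differentiable, so its domain is a countable union of sets on which it is Lipschitz. Hence $f(\mathcal E)$ is Lebesgue-null. The image of $\nu$ under $f$ is locally finite on $(0,\infty)$, so $\nu\{|f-t|\le\eps\}=O(\eps)$ for almost every $t>0$. For such $t$, every $z$ with $f(z)=t$ satisfies $\nu(B(z,\eps))=O(\eps)$. If also $t\notin f(\mathcal E)$, the hyperplane contains no corner.

{\it Step 6: case D, the equation.} We use the familiar fact that a smooth depth contour determines the minimising halfspace (see \cite{NSW}). Let $\underline H(v,t)=\max\{D(x):\ip xv=t\}$. This function is continuous, and $\underline H\le H$ by \eqref{eq:convH}. Take $t$ as in Step~5 and a maximiser $x$. Then $v$ is the only outer unit normal of $K_x$ at $x$.

Choose $v_n$ with $\nu_{r_n}\{\ip{y-x}{v_n}\ge0\}\to D(x)$, and let $v_n\to v'$ along a subsequence. Any $x'\ne0$ with $\ip{x'-x}{v'}>0$ eventually lies in these halfspaces, so $D(x')\le D(x)$. Thus $v'$ is an outer normal of $K_x$ at $x$, and $v'=v$. By \eqref{eq:convH}, $H(v,t+)\le D(x)=\underline H(v,t)$. This holds for a dense set of $t$. Monotonicity of $H$ and continuity of $\underline H$ give $H=\underline H$.
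\end{proof}

Let $\mathcal L$ be the set of functions $T$ that arise from tail limits. A \emph{solution} is a positive multiple of an element of $\mathcal L$, and we scale its $\nu$ and $H$ accordingly. We record three properties.

\begin{enumerate}
\item[(S1)] {\it $\mathcal L$ is compact for locally uniform convergence on $\real^d\setminus\{0\}$, and $T(s\,\cdot)$ is a solution whenever $T$ is and $s>0$.} Indeed, the tail limits form a compact set, and $N\mapsto T$ is continuous on it by the argument for \eqref{eq:convT}. For dilations, replace $r_n$ by $sr_n$ and note that $W(sr)/W(r)$ lies between $1$ and $s^{-2}$.

\item[(S2)] {\it The values of $T$ on $\Gamma$ determine $H$. The map $T\mapsto H$ preserves order and commutes with dilations and positive multiples.} This follows from \eqref{eq:fix} for almost every $v$, and then from continuity.

\item[(S3)] For $v\in A$, let $Z(v,t)$ be $\{\Lambda(tv)\}$ in case Q, and the set of maximising points $\Lambda x$ in \eqref{eq:fix} in case D. {\it The sets $Z(v,t)\subset\Gamma$ are compact, connected and upper semicontinuous in $(v,t)$. There is $\delta>0$ such that $\ip{U(z)}v\ge\delta$ for all $v,t$ and $z\in Z(v,t)$.} This is clear in case Q. In case D, $Z(v,t)$ is the image under $\Lambda$ of a face of a convex body, and upper semicontinuity holds because $T$ is continuous and vanishes at infinity. For the last claim, (S1) lets us assume $t=1$ and $T\in\mathcal L$. Then $T(z)\ge T(\Lambda v)$, which is bounded below by compactness. By Dini's theorem the elements of $\mathcal L$ vanish at infinity uniformly. So $z$ is bounded, and $\ip{U(z)}v=1/\|\Lambda^{-1}z\|$ is bounded below.
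\end{enumerate}

\begin{proposition}[Maximum principle]\label{prop:max}
Let $T_1,T_2$ be solutions with $T_1\le T_2$ on $\Gamma$, and with equality at some point of $\Gamma$. Then $T_1=T_2$ on a punctured neighbourhood of $0$.
\end{proposition}

\begin{proof}
By (S2), $H_1\le H_2$. Let $A$ and $Z$ refer to $T_1$. Then $A$ is contained in the corresponding set for $T_2$, so \eqref{eq:fix} holds on $A$ for both solutions. Put $F=\{x\in\Gamma:T_1(x)=T_2(x)\}$ and $E=\{H_1=H_2\}$. From \eqref{eq:radon} and \eqref{eq:fix} respectively,
\begin{align}
x\in F,\ \ip xv>0\quad&\Longrightarrow\quad(v,\ip xv)\in E,\label{eq:FE}\\
(v,t)\in E,\ v\in A\quad&\Longrightarrow\quad Z(v,t)\subset F.\label{eq:EF}
\end{align}
Suppose that $(v_s,t_s)$, $0<s\le1$, is a continuous path in $E$ with $v_s\in A$, and that $t_s\to0$ and $v_s\to v_0\in A$ as $s\to0$. By (S3) and \eqref{eq:EF}, $C=\bigcup_sZ(v_s,t_s)$ is a connected subset of $F$. We have $H_1(v_s,t_s)\to\infty$, and $T_1$ is bounded outside each neighbourhood of $0$. So $0$ is in the closure of $C$. Pick $z\in Z(v_1,t_1)$ and let $t^*=\delta\|z\|/2$. If $\|v-v_1\|\le\delta/2$, then $\ip zv\ge t^*$, so $\ip\cdot v$ takes every value of $(0,t^*]$ on $C$. By \eqref{eq:FE},
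\begin{equation}\label{eq:spread}
\{v\in\sph:\|v-v_1\|\le\delta/2\}\times(0,t^*]\subset E .
\end{equation}

Such a path exists. Take $x\in F$. If $A\cap x^\perp=\emptyset$, then we are in case Q and $\nu_1$ is carried by $\real x$. In that case \eqref{eq:FE} and \eqref{eq:EF} give a point of $F$ off this line, and we use it in place of $x$. So there is $v_0\in A\cap x^\perp$. We take $v_s=U(v_0+\eps sx)$ and $t_s=\ip x{v_s}$, with $\eps$ small.

Let $A'$ be the set of $v\in A$ such that $(v,t)\in E$ for all small $t$. It is nonempty by \eqref{eq:spread}. For $v_1\in A'$, \eqref{eq:spread} applies to a path with constant direction $v_1$. Hence $A'$ contains every point of $A$ within $\delta/2$ of one of its points. Now $A$ is a union of open hemispheres, and any two closed hemispheres meet, so its closure $S_\lambda$ is connected. Therefore $A'=A$. Covering $S_\lambda$ by finitely many caps as in \eqref{eq:spread}, we get $H_1=H_2$ on $S_\lambda\times(0,t_0]$ for some $t_0>0$. Both vanish for $v\notin S_\lambda$. By \eqref{eq:radon}, $T_1(x)=T_2(x)$ for $0<\|x\|\le t_0$.
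\end{proof}

A solution \emph{has index $\beta$} if it is homogeneous of degree $-\beta$. Then $H(v,t)=h(v)t^{-\beta}$ by (S2), with $h$ continuous and not identically zero. Moreover $0<\beta<2$, since $H\to0$ as $t\to\infty$ and $t^2H\to0$ as $t\to0$.

\begin{proposition}\label{prop:peak}
Let $T_1,T_2$ be solutions with indices $\beta_1<\beta_2$, and let $G=T_1^\kappa T_2^{1-\kappa}$ with $0<\kappa<1$. No solution satisfies $T\le G$ on $\Gamma$ with equality at a point of $\Gamma$.
\end{proposition}

\begin{proof}
Suppose that $T$ does. By \eqref{eq:fix} and continuity, $H\le H_1^\kappa H_2^{1-\kappa}$. At a point $x$ of equality, \eqref{eq:radon} and H\"older's inequality give
\[
T(x)\le2\int\big(H_1^\kappa H_2^{1-\kappa}\big)(v,\ip xv)\,\omega_{U(x)}(dv)\le G(x),
\]
so both inequalities are equalities. The second one means that $h_2(v)$ is a constant multiple of $h_1(v)\ip xv^{\beta_2-\beta_1}$ on $\{\ip xv>0\}$. Thus $h_2=0$ on $x^\perp$, and $\nu_2$ is carried by $\real x$. This is impossible in case D. In case Q, the first equality and \eqref{eq:fix} give a point of equality on the ray through almost every $v$ with $\lambda(v)>0$ and $\ip xv>0$. These directions have positive measure because $x\in\Gamma$. So $\nu_2$ is carried by each of two distinct lines through $0$, and $\nu_2=0$, a contradiction.
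\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii) in Theorem~\ref{thm:Q}, and of Theorem~\ref{thm:D}(i)]
Let $\gamma_1$ be the maximum and $\gamma_2$ the minimum of $T(2u)/T(u)$ over $T\in\mathcal L$ and $u\in S_\lambda$. By (S1) both are attained, and every solution satisfies
\begin{equation}\label{eq:gamma}
\gamma_2T(x)\le T(2x)\le\gamma_1T(x),\qquad x\in\Gamma .
\end{equation}
If $T$ attains $\gamma_i$, Proposition~\ref{prop:max} gives $T(2x)=\gamma_iT(x)$ near $0$. The sequence $\gamma_i^nT(2^{-n}x)$ is then eventually constant for each $x$. Its limit $T_i$ is positive on $\Gamma$, is a solution by (S1), and satisfies $T_i(2\,\cdot)=\gamma_iT_i$. For any $s>0$, the ratio $T_i(sx)/T_i(x)$ is invariant under $x\mapsto2x$, so it attains its maximum on $\Gamma$. By Proposition~\ref{prop:max}, $T_i(s\,\cdot)$ is a multiple of $T_i$ near $0$, hence everywhere. Thus $T_i$ has an index $\beta_i$, with $\gamma_i=2^{-\beta_i}$ and $\beta_1\le\beta_2$.

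Suppose that $\beta_1<\beta_2$. Let $G=\sqrt{T_1T_2}$ and $\eta=(\beta_2-\beta_1)/2$, and consider the positive continuous function
\[
g(r)=\max_{u\in S_\lambda}T_X(ru)/G(ru).
\]
Choose $a_n<b_n$, both tending to infinity, along which the tail limits are multiples of $T_1$ and $T_2$ respectively. By \eqref{eq:convT}, locally uniformly in $s>0$,
\[
g(sa_n)/g(a_n)\to s^{\eta},\qquad g(sb_n)/g(b_n)\to s^{-\eta}.
\]
Let $r_n$ maximise $g$ on $[a_n,b_n]$. For fixed $s$, the point $sr_n$ lies in $[a_n,b_n]$, or in $[sa_n,a_n]$ with $s<1$, or in $[b_n,sb_n]$ with $s>1$. Hence $\limsup g(sr_n)/g(r_n)\le1$. For a tail limit along a subsequence of $(r_n)$, the ratio $T/G$ therefore attains its maximum over $\Gamma$ on the unit sphere. A multiple of $T$ then contradicts Proposition~\ref{prop:peak}.

So $\beta_1=\beta_2=:\beta$. By \eqref{eq:gamma}, for every solution $T$ the ratio $T/T_1$ is invariant under $x\mapsto2x$ on $\Gamma$, and attains its maximum. By Proposition~\ref{prop:max} it is constant. Hence every pair $(T,H)$ is a multiple of $(T_1,H_1)$. Fix $u_0\in S_\lambda$ and put $V(r)=T_X(ru_0)$. Applying \eqref{eq:convT} and \eqref{eq:convH} along subsequences, we find that as $r\to\infty$,
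\[
\frac{V(sr)}{V(r)}\to s^{-\beta},\qquad\frac{\pr(\ip Xv\ge r)}{V(r)}\to\frac{H_1(v,1)}{T_1(u_0)},
\]
for all $s>0$ and $v\in\sph$. So $X\in\mathrm{RVP}(\beta)$. In case D the limit is positive because $A=\sph$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The proofs of Propositions~\ref{prop:max} and~\ref{prop:peak} apply unchanged to solutions that come from different laws with the same $c$ and $\lambda$. If two solutions have the same index, their ratio attains its maximum on $\Gamma$, so they are proportional. If three indices occur, choose $\kappa$ so that the function $G$ built from the outer two is homogeneous of the same degree as the middle solution $T$. Then $T/G$ attains its maximum, which contradicts Proposition~\ref{prop:peak}.
\end{proof}

\section{Without differentiability}\label{sec:ex}

At a corner of a Tukey region, depth does not record the mass of most supporting halfspaces. We use this freedom to change the tail index while keeping $\lambda$ fixed.

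\begin{theorem}\label{thm:ex}
For every $c\ge1$ there is a centrally symmetric, absolutely continuous law on $\real^2$ with the following properties. The limit \eqref{eq:limD} exists for every $u$. It is positive, Lipschitz, and smooth except at two points. No projection $\ip Xv$, $v\in S^1$, has a regularly varying tail.
\end{theorem}

\begin{proof}
We identify directions with angles, and consider positive, even, $\pi$-periodic functions $h$. Formula \eqref{eq:lamD} reads $\lambda^\beta=\mathcal D_\beta h/(c\,\mathcal T_\beta h)$, where
\[
\mathcal T_\beta h(\theta)=\int_{-\pi/2}^{\pi/2}h(\theta+\psi)\cos^{1-\beta}\psi\,d\psi,\qquad
\mathcal D_\beta h(\theta)=\min_{|\phi-\theta|<\pi/2}\frac{h(\phi)}{\cos^\beta(\phi-\theta)} .
\]
If $h$ is differentiable, a minimiser $\phi$ satisfies
\begin{equation}\label{eq:Theta}
\theta=\Theta(\phi):=\phi+\arctan\frac{h'(\phi)}{\beta h(\phi)} .
\end{equation}

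{\it Step 1: the starting point.} Take $\beta=1/2$ and $h_*=6+\cos2\phi$, and let $\Theta_*$ be given by \eqref{eq:Theta}. Let $\phi_0=\arccos\sqrt{5/6}$. Direct computation shows that $\Theta_*$ vanishes at $0$ and $\phi_0$ and is negative between them, and that $\Theta_*'$ has the sign of $44-36\cos2\phi-15\cos^22\phi$. So $\Theta_*'(0)<0$, and $\Theta_*'>0$ on $J=[\phi_1,\pi-\phi_1]$ for some $\phi_1\in(0,\phi_0)$. On $I=\Theta_*(J)\supset[0,\pi]$, define smooth positive functions by
\[
D_*(\Theta_*(\phi))=\frac{h_*(\phi)}{\cos^{1/2}(\phi-\Theta_*(\phi))},\qquad
\lambda_*=\Big(\frac{D_*}{c\,\mathcal T_{1/2}h_*}\Big)^2 .
\]
For $\phi\in J$, the logarithmic derivative of $\theta\mapsto D_*(\theta)\cos^{1/2}(\phi-\theta)$ is
\[
\tfrac12\big[\tan(\phi-\theta)-\tan(\Theta_*^{-1}(\theta)-\theta)\big].
\]
So on $\{\theta\in I:|\theta-\phi|<\pi/2\}$ this function has a unique maximiser $\Theta_*(\phi)$, which is nondegenerate, and its maximum is $h_*(\phi)$.

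{\it Step 2: varying the index.} Fix $\phi_2\in(\phi_1,\phi_0)$. Let $\chi$ be smooth, with values in $[0,1]$, symmetric about $\pi/2$, supported in the interior of $J$, and equal to $1$ on $[\phi_2,\pi-\phi_2]$. Put $\ell_*=\log h_*$. Let $\mathcal B$ be the set of continuous, even, $\pi$-periodic $\ell$ with $\|\ell-\ell_*\|_\infty\le1$ and $\ell=\ell_*$ on $[-\phi_1,\phi_1]$. For $\phi\in[0,\pi]$, set
\[
\mathcal F_\beta\ell(\phi)=\chi(\phi)\max_{\theta\in I,\ |\theta-\phi|<\pi/2}\log\big[c\lambda_*(\theta)^\beta\,\mathcal T_\beta e^\ell(\theta)\cos^\beta(\phi-\theta)\big]+(1-\chi(\phi))\,\ell_*(\phi),
\]
and extend periodically. Differentiating along the segment from $\ell$ to $\tilde\ell$ in $\mathcal B$ shows that $\log\mathcal T_\beta e^{\ell}(\theta)-\log\mathcal T_\beta e^{\tilde\ell}(\theta)$ is an average of $\ell-\tilde\ell$. This average gives the set $[-\phi_1,\phi_1]+\pi\mathbb Z$, where $\ell=\tilde\ell$, a weight that is bounded below uniformly for $\beta\in[\frac14,\frac34]$. So the maps $\mathcal F_\beta$ are contractions with a common constant. They depend continuously on $\beta$, and $\mathcal F_{1/2}\ell_*=\ell_*$ by Step~1. For $\beta$ near $1/2$ they therefore map $\mathcal B$ into itself. Their fixed points $\log h_\beta$ are continuous in $\beta$ for the uniform norm, and $h_{1/2}=h_*$.

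{\it Step 3: regularity.} At any maximiser, $\cos(\phi-\theta)$ is bounded below, so the $h_\beta$ are uniformly Lipschitz. The derivative of $\mathcal T_\beta h$ is the convolution of $h$ with an integrable kernel, which is continuous in $\beta$ for the $L^1$ norm. As $\beta\to1/2$, $h_\beta'\to h_*'$ weakly-$*$ in $L^\infty$, and so $\mathcal T_\beta h_\beta\to\mathcal T_{1/2}h_*$ in $C^2$.

For $\beta$ near $1/2$ and $\phi$ near the support of $\chi$, the maximiser $\theta_\beta(\phi)$ is thus unique, interior and uniformly nondegenerate. The maximum has derivative $-\beta\tan(\phi-\theta_\beta(\phi))$. By the implicit function theorem, $\theta_\beta$ is bounded in $C^1$, so $h_\beta$ is bounded in $C^2$. Then $\mathcal T_\beta h_\beta$ is bounded in $C^3$, and the same argument bounds $h_\beta$ in $C^3$. In particular, $h_\beta\to h_*$ in $C^2$.

{\it Step 4: the ratio does not depend on $\beta$.} Let $\Theta_\beta$ be given by \eqref{eq:Theta} for $h_\beta$. By Step~3, $\Theta_\beta=\theta_\beta$ where $\chi=1$, and $\Theta_\beta\to\Theta_*$ in $C^1$. Since $\Theta_\beta(0)=0$, we have $\Theta_\beta\le0$ on $[0,\phi_2]$ for $\beta$ near $1/2$. Let $0<\theta\le\pi/2$. By symmetry, the minimum defining $\mathcal D_\beta h_\beta(\theta)$ is attained at some $\phi\in[0,\pi/2]$. As $\Theta_\beta(\phi)=\theta>0$, we have $\chi(\phi)=1$. The fixed point equation at $\phi$ gives
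\[
\mathcal D_\beta h_\beta(\theta)=c\lambda_*(\theta)^\beta\,\mathcal T_\beta h_\beta(\theta).
\]
So for all $\beta$ near $1/2$, formula \eqref{eq:lamD} gives the same function, the $\pi$-periodic extension of $\lambda_*$ from $[0,\pi]$. It is positive, Lipschitz, and smooth off $\{0,\pi\}$.

{\it Step 5: the distribution.} The numbers $m_k=\int_{-\pi/2}^{\pi/2}\cos^\beta\psi\cos2k\psi\,d\psi$ satisfy
\[
m_{k+1}/m_k=(\beta-2k)/(\beta+2k+2).
\]
Hence $1/|m_k|=O(k^{7/4})$ uniformly for $\beta\in[\frac14,\frac34]$. The Fourier coefficients of $h_\beta$ are uniformly $O(k^{-3})$. Dividing them by $m_k$, we obtain a $\pi$-periodic function $w_\beta(\theta)$, jointly continuous in $(\beta,\theta)$, with
\[
h_\beta(\phi)=\int_0^{2\pi}(\cos(\phi-\theta))_+^\beta\,w_\beta(\theta)\,d\theta .
\]
Since $w_{1/2}$ is a positive multiple of $6+5\cos2\theta$, we have $w_\beta>0$ for $|\beta-\frac12|\le\eps$, with $\eps$ small. Put $b(r)=\frac12+\eps\sin\log\log r$ and $V(r)=\exp(-\int_e^rb(s)\,ds/s)$. Let $X$ have, in polar coordinates, the law proportional to
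\[
b(r)\,V(r)\,w_{b(r)}(\theta)\,r^{-1}\,dr\,d\theta,\qquad r\ge e .
\]
Every sequence $r_n\to\infty$ has a subsequence along which $b(r_n)$ tends to some $\beta$. Then $b(sr_n)\to\beta$ and $V(sr_n)/V(r_n)\to s^{-\beta}$, and the last ratio is at most $\max(s^{-3/4},s^{-1/4})$. By dominated convergence, the tail limit has $N_0=N_\infty=0$ and $H(\phi,t)$ proportional to $h_\beta(\phi)t^{-\beta}$. All projections have infinite variance, so Lemma~\ref{lem:abel}, \eqref{eq:rhoQ} and Step~4 give \eqref{eq:limD}. Finally, for each $v$, the ratio $\pr(\ip Xv\ge2r)/\pr(\ip Xv\ge r)$ has every $2^{-\beta}$ with $|\beta-\frac12|\le\eps$ as a limit point.
\end{proof}

\section{Conclusion}

For atomless laws not concentrated on a line, extreme geometric quantiles are asymptotically proportional to directional univariate quantiles, in the sense of Theorem~\ref{thm:Q}, exactly when the projections are regularly varying with an index in $(0,2)$. Proportionality to Tukey radii has the same consequence when the factor is positive and differentiable, and need not when it is only Lipschitz. The counterexample has an infinite mean. We do not know whether a finite mean can replace differentiability in Theorem~\ref{thm:D}(i).

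\appendix
\section{The Set of Kinks Has Zero Length}\label{app}

This appendix proves the lemma used in Step~5 of Proposition~\ref{prop:eq}. It relies on the cancellation of an odd kernel over a product set, a standard device for singular integrals.

\begin{lemma}\label{lem:kink}
Let $\nu$ be an atomless measure on $\real^d\setminus\{0\}$ with $\int\min(1,\|y\|^2)\,d\nu<\infty$, and let $T=\int k(\cdot,y)\,\nu(dy)$. The set $\mathcal E$ of points $z\ne0$ that satisfy \eqref{eq:kink} and $\nu(B(z,\eps))=O(\eps)$ is $\mathcal H^1$-null.
\end{lemma}

\begin{proof}
We use two density theorems for a finite measure $\mu$ and a Borel set $E$ \cite[Theorems~2.22 and~2.56]{AFP}. First, $\mu(B(z,s)\setminus E)=o(\mu(B(z,s)))$ as $s\to0$, for $\mu$-almost every $z\in E$. Second, if $\mu(E)=0$, then $\mu(B(z,s))=o(s)$ for $\mathcal H^1$-almost every $z\in E$.

For $w\in\mathbb Q^d$, let $K_\eps(y)=U(y+\eps w)+U(y-\eps w)-2U(y)$. This kernel is odd, and $\|K_\eps(y)\|\le C_w\min(1,\eps^2/\|y\|^2)$. For any finite measure $\mu$, therefore,
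\begin{equation}\label{eq:Kbound}
\|K_\eps*\mu(z)\|\le2C_w\,\eps^2\int_\eps^\infty\mu(B(z,s))\,s^{-3}\,ds .
\end{equation}
The right side is at most $2C_wL\eps$ if $\mu(B(z,s))\le Ls$ for all $s$, and it is $o(\eps)$ if $\mu(B(z,s))=o(s)$.

Let $z\in\mathcal E$, with $w$ as in \eqref{eq:kink}. Choose an integer $m>2/\|z\|$, and let $\mu$ be the restriction of $\nu$ to $\{\|y\|>1/m\}$. Near $z$, $T$ is the sum of $-\ip{U*\mu}U$ and a $C^1$ function, because the gradient of $k(\cdot,y)$ there is $O(\|y\|^2)$ for $\|y\|\le1/m$. Since $U*\mu$ is continuous,
\[
T(z+\eps w)+T(z-\eps w)-2T(z)=-\ip{K_\eps*\mu(z)}{U(z)}+o(\eps).
\]
By \eqref{eq:Kbound}, $K_\eps*\mu(z)=O(\eps)$, so we may replace $U(z)$ by a nearby rational vector $e$. Thus $\mathcal E$ is covered by the countably many closed sets
\[
E=\big\{z:\ \mu(B(z,s))\le Ls\ \text{ for all }s>0,\quad\ip{K_\eps*\mu(z)}e\ge\eps/L\ \text{ for }0<\eps<1/L\big\},
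\]
where $m,L\in\mathbb N$ and $w,e\in\mathbb Q^d$.

Fix one of them, and let $\mu'$ be the restriction of $\mu$ to the complement of $E$. By oddness, $\iint_{E\times E}K_\eps(z-y)\,\mu(dy)\,\mu(dz)=0$. Hence
\[
\frac{\mu(E)}L\le\|e\|\int_E\frac{\|K_\eps*\mu'(z)\|}\eps\,\mu(dz).
\]
The integrand is bounded, and it tends to $0$ almost everywhere by \eqref{eq:Kbound} and the first density theorem. So $\mu(E)=0$. By the second density theorem and \eqref{eq:Kbound}, $K_\eps*\mu(z)=o(\eps)$ for $\mathcal H^1$-almost every $z\in E$. No point of $E$ has this property, so $\mathcal H^1(E)=0$.
\end{proof}

\end{document}
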